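# On the Inferential Value of Cross-World Independence for the Pure Direct Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the pure (natural) direct effect can be far narrower when cross-world counterfactuals are assumed independent than when they are not. We ask how much of this gain a uniformly valid confidence interval can deliver. If a confounder is continuous and the regressions on it are unrestricted, the answer is none. At every sample size, the independent-errors model and the single-world model have exactly the same valid confidence sets, even if the mediator is randomized. With a continuous baseline covariate, this holds for every graph and every path-specific effect. We then determine what restores the gain. Under any convex symmetric regression model, the sharp independent-errors bounds can be learned if and only if the model has finite fat-shattering dimension at every scale. For mediators with at most five levels they are, up to logarithms, as hard to estimate as the regressions themselves, and a sixth level brings a further cost. For a confounder with $p$ levels, a fixed small accuracy $\delta$ requires on the order of $p/(\delta^2\log p)$ subjects.

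## 1. Introduction

Mediation analysis splits the effect of an exposure into a part that passes through an intermediate variable and a part that does not. The pure direct effect (PDE) and natural indirect effect (NIE) of Robins and Greenland (1992) and Pearl (2001) are the standard way to make this split. Both depend on the mean outcome when the exposure takes one value while the mediator responds to another. What can be said about this mean depends on the causal model. The nonparametric structural equation model with independent errors (NPSEM-IE) asserts independences between counterfactuals under conflicting interventions. The single-world model does not (Robins and Richardson, 2010; Richardson and Robins, 2013). The choice between them remains contested (Wang et al., 2025).

The practical case for the stronger model is that it gives tighter conclusions. Single-world bounds were derived by Robins and Richardson (2010) and Tchetgen Tchetgen and Phiri (2014); see also Breum et al. (2025). Miles et al. (2015) extended them to polytomous mediators, and gave a linear program for bounds under the NPSEM-IE with a discrete exposure-induced confounder. In their study of adherence to antiretroviral therapy, the cross-world assumption mattered more than assumptions about that confounder. Levis and Bonvini (2026) expressed the sharp NPSEM-IE bounds for an arbitrary confounder through optimal transport, and likewise stressed the identifying strength of the assumption. They obtain root-$n$ estimators under regularity conditions when the confounder is finite or the mediator is binary, and estimate regularized bounds for general discrete mediators.

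The comparison of identified sets presumes that the observed distribution is known. We compare the models by what they allow one to conclude from data. With a continuous confounder and unrestricted regressions, every confidence interval that is uniformly valid under the NPSEM-IE is already valid without cross-world independence (Theorems 1–3). Any gain must therefore come from combining that assumption with a restriction on the regressions. We characterize the convex symmetric restrictions under which the full gain is obtained, and the rate at which it arrives (Theorem 4). For a discrete confounder we find the exact order of the required sample size (Theorem 5). To our knowledge, neither the equivalence nor minimax rates for these bounds have been given before.

Our arguments draw on several earlier ideas. Hiding structure in a fine random partition goes back at least to Robins and Ritov (1997), and related impossibility results are due to Shah and Peters (2020), Barber (2020) and Zeng et al. (2024). Lower bounds by moment matching are due to Lepski et al. (1999) and Cai and Low (2011), and Blais et al. (2021) used shattered sets to bound the cost of testing. The rate in Theorem 5 is the one found for the $L_1$ distance by Valiant and Valiant (2011) and Jiao et al. (2018). Our estimator is related to those of Han et al. (2018) and Hao and Li (2020). The rate in Theorem 4(c) is known for transport costs (Manole and Niles-Weed, 2024).

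## 2. Preliminaries

Let $A$ be a randomized exposure with active value $a$ and reference value $a^*$. It may affect a confounder $R$, a mediator $M\in\{1,\dots,k\}$ with $k\ge2$, and a binary outcome $Y$, in that order. The confounder takes values in a standard Borel space. We observe $n$ independent copies of $(R,M,Y)$ in each arm, and write $P$ for the observed law. The target is
$$\gamma_0=E[Y\{a,M(a^*)\}].$$
The PDE is $\gamma_0-E\{Y(a^*)\}$ and the NIE is $E\{Y(a)\}-\gamma_0$. Define
$$\mu_m(r)=E(Y\mid M=m,R=r,A=a),$$
$$q_m(r)=\mathrm{pr}(M=m\mid R=r,A=a^*),\qquad e_m(r)=\mathrm{pr}(M=m\mid R=r,A=a).$$
We assume $e_m\ge\eta$ for a known $\eta\in(0,1/k]$. The mechanism $e$ is known if the mediator is randomized in the active arm, as in the designs of Imai et al. (2013).

The *single-world model* $\mathcal S$ consists of the counterfactual laws in which $A$ is independent of the counterfactuals and
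$$Y(b,m)\perp\!\!\!\perp M(b)\mid R(b)\qquad\text{for } b\in\{a,a^*\}\text{ and all }m.$$
Let $\Gamma_S(P)$ be the set of values of $\gamma_0$ that it allows. Put $\bar\mu_m=E\{\mu_m(R)\mid A=a\}$ and $\bar q_m=\mathrm{pr}(M=m\mid A=a^*)$. By Theorem 1 of Miles et al. (2015), $\Gamma_S(P)$ lies in the interval
$$\sum_m\max(0,\bar q_m+\bar\mu_m-1)\le\gamma_0\le\sum_m\min(\bar q_m,\bar\mu_m).\tag{1}$$
It equals this interval when $\mu$ does not depend on $r$. In that case one can take $\{M(a^*),Y(a,1),\dots,Y(a,k)\}$ independent of $R(a)$, with the $Y(a,m)$ independent given $M(a^*)$ and each attaining its Fréchet bound.

The *independent-errors model* $\mathcal N\subset\mathcal S$ requires
$$R=g_R(A,\varepsilon_R),\qquad M=g_M(A,R,\varepsilon_M),\qquad Y=g_Y(A,R,M,\varepsilon_Y),$$
with $A,\varepsilon_R,\varepsilon_M,\varepsilon_Y$ mutually independent. Under this model,
$$\gamma_0=E\,x\{R(a),R(a^*)\},\qquad x(r,r^*)=\sum_m\mu_m(r)q_m(r^*),\tag{2}$$
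and any coupling of $R(a)$ and $R(a^*)$ is possible (Robins and Richardson, 2010). The sharp bounds $\gamma_L$ and $\gamma_U$ are the minimum and maximum of (2) over couplings (Miles et al., 2015; Levis and Bonvini, 2026). Both are attained, because only the joint law of the bounded vectors $\mu\{R(a)\}$ and $q\{R(a^*)\}$ matters.

Fix $\alpha\in(0,1)$. A closed, possibly randomized, confidence set is *honest* over a model if it covers $\gamma_0$ with probability at least $1-\alpha$ under every law in the model. For $\mathcal M\subset\mathcal N$, we measure how closely an honest interval $[I_L,I_U]$ can approach the sharp bounds by
$$\rho_n(\mathcal M)=\inf_{I\text{ honest over }\mathcal M}\ \sup_{\mathcal M}\ E\{(I_U-\gamma_U)_++(\gamma_L-I_L)_+\}.$$
Suppose both bounds can be estimated with mean absolute error at most $t$. Widening the estimates by $2t/\alpha$ gives an honest interval, so
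$$\rho_n(\mathcal M)\le(2+4/\alpha)\,t.\tag{3}$$
All our upper bounds on $\rho_n$ are proved in this way. The rates below are therefore also minimax rates for estimating $(\gamma_L,\gamma_U)$.

## 3. New results on inference

We first show that any single-world law can be imitated by independent-errors laws. All proofs are deferred to the Appendix.

**Theorem 1.** *Let $Q\in\mathcal S$, and suppose that neither $R(a)$ nor $R(a^*)$ has an atom of mass greater than $1/p$. There is a random law $\tilde Q\in\mathcal N$, with the same $e$ and the same distribution of $R$ in each arm as $Q$, such that:*

*(i) data obtained by drawing $\tilde Q$ and then sampling from it are within total variation distance $n^2/p$ of data sampled from $Q$;*

*(ii) $E|\gamma_0(\tilde Q)-\gamma_0(Q)|\le(2k/p)^{1/2}$.*

**Corollary 1.** *Restrict $\mathcal N$ and $\mathcal S$ by requiring $R$ to be atomless in each arm, and by any further common condition on $e$ and the distributions of $R$. For every $n$, every closed confidence set $I$ and every estimator $\hat\gamma\in[0,1]$,*
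$$\inf_{\mathcal N}\mathrm{pr}(\gamma_0\in I)=\inf_{\mathcal S}\mathrm{pr}(\gamma_0\in I),\qquad \sup_{\mathcal N}E|\hat\gamma-\gamma_0|=\sup_{\mathcal S}E|\hat\gamma-\gamma_0|.$$

An interval that is honest under the NPSEM-IE thus covers each point of $\Gamma_S(P)$ with probability at least $1-\alpha$. This is true at every $P$, however regular, including laws at which $\gamma_L=\gamma_U$. For discrete $R$, the conclusion holds approximately whenever $n^2$ is small relative to $p$.

The imitating laws have regressions $\mu$ and $q$ that take only the values 0 and 1. For Euclidean $R$, these can be replaced by infinitely differentiable, strictly positive functions that are arbitrarily close in $L_1$. This changes the sample distribution and $\gamma_0$ arbitrarily little, so smoothness without a quantitative bound does not affect Corollary 1.

When $e$ is known, nothing beyond the cross-world assumption is lost.

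**Theorem 2.** *Suppose $e$ is known. There is an interval, computable by linear programming, that is honest over $\mathcal S$ for every $n$ and whose endpoints converge in probability to those of $\Gamma_S(P)$ for every $P$.*

For atomless $R$ and known $e$, the single-world identified set is therefore exactly what can be learned honestly under the NPSEM-IE. Ji et al. (2023) obtain related model-free guarantees for covariate-assisted bounds in randomized trials.

The equivalence extends beyond a single mediator. Consider any directed acyclic graph on finitely many finite-valued variables $V_j$, together with a baseline covariate $C$ that is a parent of each. Let $T$ collect all one-step-ahead counterfactuals $V_j(v_{\mathrm{pa}(j)})$. The single-world model requires that, for each full assignment $v$, the variables $V_j(v_{\mathrm{pa}(j)})$ be independent given $C$. The NPSEM-IE requires that the whole families $V_j(\cdot)$ be independent given $C$. Every path-specific effect (Avin et al., 2005) has the form $\theta=E\{h(T)\}$.

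**Theorem 3.** *Let $C$ be atomless, and let each subject be observed under a prespecified intervention on some of the $V_j$, possibly none. Let $\mathcal U$ be a set of coordinates of $T$ on which $h$ does not depend. Restrict both models by any common condition on the law of $C$ and on the conditional laws given $C$ of the individual coordinates in $\mathcal U$. Then, at every sample size, the two models have the same honest closed confidence sets for $\theta$.*

For $\gamma_0$, the set $\mathcal U$ may contain the exposure and the mediator under active treatment. Their mechanisms may therefore be known, or bounded away from zero. The theorem applies even with no exposure-induced confounder, where the NPSEM-IE identifies $\gamma_0$ by the mediation formula.

We now return to the setting of Section 2 and ask which restrictions on the regressions restore the gain. Let $\mathcal F$ be a convex class of measurable functions of $r$ with values in $[-1,1]$, with $\mathcal F=-\mathcal F$. Assume that it contains the constant 1 and some nonconstant function. For measurability, assume also that each member is a pointwise limit from a fixed countable subclass. Let $\mathcal N(\mathcal F)$ consist of the laws in $\mathcal N$ with $\mu_m,q_m\in\mathcal F$ for all $m$. The distributions of $R$ are arbitrary.

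Let $D(\delta)$ be the largest number of points on which members of $\mathcal F$ can take every pattern of values in $[-\delta,\delta]$. For convex symmetric classes this is the fat-shattering dimension, whose finiteness at all scales characterizes distribution-free learnability (Alon et al., 1997). Define
$$\epsilon_n=\sup\{\delta\in(0,1]:D(\delta)\ge n\delta^2\}.$$

**Theorem 4.** *There are positive constants $c$ and $K$, depending on $\alpha,\eta,k$ and $\mathcal F$, such that the following hold.*

*(a) $\rho_n\{\mathcal N(\mathcal F)\}\to0$ if and only if $D(\delta)<\infty$ for every $\delta>0$.*

*(b) For all large $n$,*
$$\frac{c\,\epsilon_n}{\log n}\le\rho_n\{\mathcal N(\mathcal F)\}\le K\big(\epsilon_n+n^{-2/(k-1)}\big)\log n.$$

*(c) If $k\ge6$ and the joint range of some $k-1$ members of $\mathcal F$ contains a cube, then for all large $n$,*
$$\rho_n\{\mathcal N(\mathcal F)\}\ge c\,(n\log n)^{-2/(k-1)}.$$

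*All lower bounds hold with $e_m\equiv1/k$ known. The lower bound in (b) holds even if the distribution of $R$ and the entire law of the reference arm are known.*

We have $\epsilon_n\ge n^{-1/2}$ for large $n$. Up to logarithms, the rate is thus $\epsilon_n$ when $k\le5$, and $\epsilon_n+n^{-2/(k-1)}$ under the condition in (c).

The proof shows that $\epsilon_n(\log n)^{1/2}$ bounds the error of least squares for the regressions themselves. For the sharp bounds, then, no bias correction can uniformly gain a power of $n$ over the plug-in estimator when $k\le5$. Nor is there any double robustness, since knowing $q$ and $e$ exactly does not help. The hardest laws in (b) lie near those with no $M$–$R$ interaction, where $\gamma_0$ is point identified (Tchetgen Tchetgen and VanderWeele, 2014). There is no conflict with root-$n$ results under margin conditions, which exclude such laws.

**Corollary 2.** *Let $R\in[0,1]^d$.*

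*(a) If $\mathcal F$ is the unit Hölder ball of smoothness $s$, then $\rho_n\ge c\,n^{-s/(2s+d)}/\log n$ for large $n$. This rate is attained up to logarithms when $k\le5$. No finite smoothness gives the root-$n$ rate.*

*(b) If $\mathcal F$ is the class of affine functions bounded by 1 and $d\ge k-1$, the rate is, up to logarithms, $n^{-1/2}$ for $k\le5$ and $n^{-2/(k-1)}$ for $k\ge6$.*

This follows from $D(\delta)\asymp\delta^{-d/s}$ in case (a) and $D(\delta)\le d+1$ in case (b).

In the setting of the linear program of Miles et al. (2015), the logarithmic gap can be closed. Let $\mathcal N_p$ consist of the laws in $\mathcal N$ with $R\in\{1,\dots,p\}$, with arbitrary frequencies.

**Theorem 5.** *For all large $p$ and all $n\le p^{1+1/(4k)}$,*
$$\rho_n(\mathcal N_p)\asymp\min\left\{1,\Big(\frac{p}{n\log p}\Big)^{1/2}\right\},$$
*with constants depending only on $\alpha,\eta$ and $k$. The lower bound holds for all $n$, even if $e$ and the law of the reference arm are known.*

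The sharp bounds can thus be recovered from fewer subjects than there are levels of $R$, but only by a logarithmic factor. We do not know whether the upper bound holds for all larger $n$, or whether the logarithmic gaps in Theorem 4 can be closed in general.

## 4. Application to studies of adherence

We illustrate with hypothetical values. Let $M$ indicate good adherence, $Y$ virologic failure, and $R$ a continuous measure of toxicity that is in truth unrelated to either. Suppose that 80% of patients adhere under the active regimen and 70% under the reference regimen. Under the active regimen, let the risk of failure be 0.05 with good adherence and 0.15 without.

The NPSEM-IE gives $\gamma_L=\gamma_U=0.08$, and so an NIE of $-0.01$. The single-world set is given by (1). It is $[0,0.20]$ for $\gamma_0$, or $[-0.13,0.07]$ for the NIE. By Corollary 1, an investigator who accepts independent errors but leaves the regressions unrestricted cannot reliably exclude any point of the latter interval, however large the trial. The no-interaction condition holds here, but the data cannot confirm it.

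We have not reanalyzed the PEPFAR data of Miles et al. (2015), but our results bear on how that analysis is read. Its exposure-induced confounder had only four levels, while its baseline covariates included age, CD4 count and viral load. If one of these is treated as continuous, Theorem 3 applies. Any uniformly valid narrowing beyond the single-world bounds must then be credited jointly to cross-world independence and to restrictions on how the regressions depend on the covariates. We suggest that such restrictions be reported and defended as explicitly as the cross-world assumption itself.

## Appendix

### Proofs of theorems

Throughout, $c$ and $K$ denote positive constants that may change from line to line.

**Proof of Theorem 1.** Partition the range of $R(a)$ into finitely many cells of probability at most $1/p$, and do the same for $R(a^*)$. Attach an independent uniform variable to each cell of each partition.

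Choose a measurable $\psi$ such that, for $U$ uniform, $\psi(r,U)$ has the law under $Q$ of $\{M(a^*),Y(a,1),\dots,Y(a,k)\}$ given $R(a)=r$. Define
$$\{J(r),y_1(r),\dots,y_k(r)\}=\psi(r,U_{\mathrm{cell}(r)}).$$
Using the second partition, define $J^*(r)$ in the same way from the law $q(r)$.

Given the uniform variables, define $\tilde Q$ by the following structural equations.

- The error $\varepsilon_R=\{R(a),R(a^*)\}$ has the same marginals as under $Q$. They are coupled to maximize the probability that $J\{R(a)\}=J^*\{R(a^*)\}$.
- Set $M(a^*,r)=J^*(r)$, and draw $M(a,r)$ from $e(r)$ using $\varepsilon_M$.
- Set $Y(a,r,m)=y_m(r)$, and draw $Y(a^*,r,m)$ from the observed conditional law under $Q$ using $\varepsilon_Y$.

The three errors are taken to be independent, so $\tilde Q\in\mathcal N$.

For (i), the sampled values of $R$ have the same law in both experiments. Except with probability $2\binom n2/p\le n^2/p$, they fall in distinct cells within each arm. Given such values, different subjects use independent uniform variables. In the active arm, $M$ has law $e(R)$, and $Y$ given $(R,M)=(r,m)$ has mean $E_Q\{Y(a,m)\mid R(a)=r\}$. This equals $\mu_m(r)$ because $Q\in\mathcal S$. In the reference arm, $(M,Y)$ has the correct conditional law by construction. This proves (i).

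For (ii), let $P_a$ and $P_{a^*}$ be the two laws of $R$, and put $\gamma'=\int y_{J(r)}(r)\,dP_a(r)$. This is a sum of independent contributions from the cells, with mean $\gamma_0(Q)$ and variance at most $1/(4p)$. By the choice of coupling,
$$|\gamma_0(\tilde Q)-\gamma'|\le\tfrac12\sum_m|P_a(J=m)-P_{a^*}(J^*=m)|.$$
The two probabilities in each summand are independent, and each has mean $\bar q_m$. Each has the form $\sum_jw_jB_j$ with cell masses $w_j\le1/p$ and independent $B_j\in[0,1]$, so its variance is at most $\bar q_m/p$. Hence
$$E|\gamma_0(\tilde Q)-\gamma_0(Q)|\le\tfrac12p^{-1/2}+\tfrac12\sum_m(2\bar q_m/p)^{1/2}\le(2k/p)^{1/2}.\qquad\square$$

**Proof of Corollary 1.** Let $\omega$ be the infimum of the coverage over $\mathcal N$. For $Q\in\mathcal S$ and $t>0$, Theorem 1 and Markov's inequality give
$$\mathrm{pr}_Q[\operatorname{dist}\{\gamma_0(Q),I\}\le t]\ge\omega-n^2/p-(2k/p)^{1/2}/t.$$
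Let $p\to\infty$ and then $t\to0$, using that $I$ is closed. Similarly,
$$E_Q|\hat\gamma-\gamma_0(Q)|\le\sup_{\mathcal N}E|\hat\gamma-\gamma_0|+n^2/p+(2k/p)^{1/2}.$$
The reverse inequalities hold because $\mathcal N\subset\mathcal S$. $\square$

**Proof of Theorem 2.** Fix a countable algebra that generates the Borel sets of the range of $R$. Under any $Q\in\mathcal S$, the law $\lambda$ of $(R,J,y)=\{R(a),M(a^*),Y(a,\cdot)\}$ satisfies, for all $m$ and all $B$ in the algebra,
$$\begin{aligned}\lambda(R\in B)&=\mathrm{pr}(R\in B\mid A=a),\\ \lambda(J=m)&=\bar q_m,\\ \lambda(R\in B,\,y_m=1)&=E\{1(R\in B,M=m)\,Y/e_m(R)\mid A=a\}.\end{aligned}\tag{4}$$

Conversely, any $\lambda$ satisfying (4) extends to a law in $\mathcal S$ with observed law $P$. Draw $M(a)$ from $e\{R(a)\}$ using fresh randomness. Draw $R(a^*)$ from the law of $R$ given $M=J$ and $A=a^*$. Finally, draw each $Y(a^*,m)$ from the law of $Y$ given $R=R(a^*)$, $M=m$ and $A=a^*$. Thus $\Gamma_S(P)$ is the range of $\int y_J\,d\lambda$ subject to (4).

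Enumerate the equations in (4). Each right side is the mean of an observed variable in $[0,1/\eta]$. By Hoeffding's inequality, with probability at least $1-\alpha/n$ the first $n$ sample means are all within
$$t_n=\eta^{-1}\{\log(2n^2/\alpha)/(2n)\}^{1/2}$$
of their expectations. Let $I$ be the range of $\int y_J\,d\lambda$ over probability measures that match these sample means to within $t_n$, or $[0,1]$ if there are none. Only finitely many sets are involved, so its endpoints solve linear programs. On the event above, $I\supset\Gamma_S(P)$, which proves honesty.

On the same event, every point of $I$ arises from a measure that satisfies the first $n$ true equations to within $2t_n$. Let $\lambda_n$ be any such measures, with $\int y_J\,d\lambda_n\to\gamma$ along a subsequence. Along a further subsequence, $\lambda_n\{R\in B,(J,y)=\tau\}$ converges for every $B$ in the algebra and each of the finitely many $\tau$. For each $\tau$, the limit is finitely additive in $B$ and dominated by $P_a$, so it extends to a measure. The resulting $\lambda$ satisfies (4) and has $\int y_J\,d\lambda=\gamma$. Hence $\gamma\in\Gamma_S(P)$, and the endpoints of $I$ converge as claimed. $\square$

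**Proof of Theorem 3.** Let $Q$ be a single-world law. Under any intervention, the conditional probability of an outcome $v$ compatible with it is
$$\prod_j\mathrm{pr}\{V_j(v_{\mathrm{pa}(j)})=v_j\mid C\},$$
where $j$ runs over the variables not intervened on. Form $Q'$ by redrawing each coordinate in $\mathcal U$ from its conditional law given $C$, independently of everything else. Then $Q'$ is a single-world law with the same factors. It therefore has the same data distribution and the same $\theta$ as $Q$.

Partition the range of $C$ into $p$ cells of equal probability. As in the proof of Theorem 1, generate the coordinates outside $\mathcal U$ as $\psi(C,U_{\mathrm{cell}(C)})$, where $\psi(C,U)$ has their joint conditional law under $Q$. Generate the coordinates in $\mathcal U$ as under $Q'$.

For fixed values of the cell variables, all coordinates of $T$ are independent given $C$. The resulting law $\tilde Q$ is thus an NPSEM-IE, and it obeys the restrictions. With $n$ subjects in all, the mixture of its data distributions is within total variation distance $n^2/p$ of that of $Q'$. Also, $\theta(\tilde Q)$ has mean $\theta(Q)$ and variance at most $\max h^2/p$. The argument for Corollary 1 completes the proof. $\square$

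The remaining lower bounds rest on two lemmas. Put $\beta=(1-\alpha)/4$. We say that two priors *separate* a functional by $t$ if two conditions hold. First, their data distributions are within total variation distance $\beta$. Second, for some $g$, the functional is at most $g$ under one prior and at least $g+t$ under the other, each with probability at least $1-\beta$.

**Lemma 1.** *If two priors on the observed laws of $\mathcal N(\mathcal F)$ or $\mathcal N_p$ separate $\gamma_U$ by $t$, then $\rho_n\ge\beta t$ for that model.*

*Proof.* The value $\gamma_U$ is attained within the model. An honest interval therefore has $I_U\ge g+t$ with probability at least $1-\alpha-\beta$ under the second prior. Under the first, it has $I_U\ge g+t$ and $\gamma_U\le g$ with probability at least $1-\alpha-3\beta=\beta$. $\square$

In the *sign experiment*, we observe $n$ independent draws $(i,S)$ from a distribution $\pi$ on $\{1,\dots,\ell\}\times\{+,-\}$. Put $\Delta(\pi)=\sum_i|\pi_{i+}-\pi_{i-}|$.

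**Lemma 2.** *The following hold for all $\ell\ge\ell_0(\alpha)$.*

*(i) If $n\ge\ell/\log\ell$, there are priors that separate $\Delta$ by $c\{\ell/(n\log\ell)\}^{1/2}$.*

*(ii) If $\delta\le1$, $n\ge\ell$ and $n\delta^2\le4\ell$, there are priors that separate $\Delta$ by $c\delta/\log\ell$ and are supported on distributions $\pi_{i\pm}=(1\pm u_i)/(2\ell)$ with $|u_i|\le\delta$.*

*In both cases, the total variation distance and the exceptional probabilities tend to zero as $\ell\to\infty$.*

*Proof.* We draw pairs of intensities $\lambda_{i\pm}$, independently over $i$, with total $\Lambda\ge2n$, and set $\pi=\lambda/\Lambda$. Independent Poisson counts with these means have total at least $n$, except with probability at most $2/n$. On that event, the first $n$ points in a random ordering form a sample from $\pi$. The distance between the two data distributions is therefore at most $4/n$ plus $\ell$ times the distance for a single pair of counts. Write $\lambda_0=n/\ell$.

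(i) Let
$$\chi(x)=\{\sin(x/8)/(x/8)\}^8,\qquad\vartheta(x)=\chi(x)\cos2x.$$
The Fourier transform of $\chi$ is nonnegative and supported on $[-1,1]$. So $\hat\vartheta$ is nonnegative and vanishes on $(-1,1)$, which gives $\int\vartheta=\int x^2\vartheta=0$. Since $|x|$ is a positive multiple of $\int(1-\cos\omega x)\omega^{-2}d\omega$, the integral $\int|x|\vartheta$ is a negative multiple of $\int\hat\vartheta(\omega)\omega^{-2}d\omega$, and is negative.

Normalize the positive and negative parts of $\vartheta$ to probability densities. They are symmetric and have finite fourth moments. They have a common second moment $v_2$, and first absolute moments $v_0<v_1$. Draw the $X_i$ independently from one density or the other, and set
$$\lambda_{i\pm}=(\lambda_0^{1/2}\pm X_i/\Omega)^2,\qquad\Omega^2=32\log\ell.$$
Then $\Lambda\ge2n$. With $\xi=\lambda_0\Omega^2\ge32$,
$$\Delta=\frac{2\xi^{1/2}\,\ell^{-1}\sum_i|X_i|}{\xi+\ell^{-1}\sum_iX_i^2}=\frac{2\xi^{1/2}v_j}{\xi+v_2}\{1+o_P(1)\}$$
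under prior $j$, uniformly in $\xi$. The gap is thus at least $c\xi^{-1/2}$.

It remains to compare the counts. Take a real function of one pair of counts that is bounded by 1. Let $\Psi(w)$ be its expectation when the means are $(\lambda_0^{1/2}\pm w)^2$. For complex $z$,
$$\sum_j|e^{-z^2}z^{2j}/j!|=e^{2(\operatorname{Im}z)^2}.$$
So $\Psi$ is entire, and $|\Psi(w)|\le e^{4(\operatorname{Im}w)^2}$. Also, $|\chi(x+\mathrm iy)|\le Ke^{y}(1+|x|)^{-8}$ for $y\ge0$. Shifting the contour to height $y=\Omega^2/8$ gives
$$\left|\int\Psi(x/\Omega)\vartheta(x)\,dx\right|\le\left|\int\Psi(x/\Omega)\chi(x)e^{2\mathrm ix}\,dx\right|\le Ke^{4y^2/\Omega^2-y}=K\ell^{-2}.$$
The distance for one pair is therefore at most $K\ell^{-2}$.

(ii) For each even $t$, there are two probability measures on $[-1,1]$ whose first $t$ moments agree and whose first absolute moments differ by at least $c/t$ (Cai and Low, 2011, Lemma 1, together with Bernstein's theorem on polynomial approximation of $|x|$). Take $t=2\lceil\log\ell\rceil$. Draw the $X_i$ independently from one measure or the other, and set $\lambda_{i\pm}=\lambda_0(1\pm\delta X_i)$. Then $\Delta=\delta\ell^{-1}\sum_i|X_i|$. Its standard deviation is at most $\delta\ell^{-1/2}$, which is negligible relative to the gap $c\delta/t$.

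Let $L_x$ be the likelihood ratio for one pair of counts at $X_i=x$ against $X_i=0$. Then $E_0(L_xL_{x'})=\exp(2\lambda_0\delta^2xx')$, and $2\lambda_0\delta^2\le8$. Expanding the exponential shows that the squared $L_2$ distance between the two mixed likelihood ratios is at most $4\sum_{j>t}8^j/j!$. This is $o(\ell^{-2})$. $\square$

*Embedding the sign experiment.* Take $2\ell$ distinct points $r_{i\pm}$. Put $w_i=\pi_{i+}+\pi_{i-}$ and $u_i=(\pi_{i+}-\pi_{i-})/w_i$. In the active arm, give each of $r_{i\pm}$ mass $w_i/2$, and let $u$ be a function with $u(r_{i\pm})=\pm u_i$. In the reference arm, let $Y=0$, and let $R$ be uniform on two points at which a function $f_0$ equals $\delta_0$ and $-\delta_0$. Set $e_m=1/k$ and
$$\mu_1=\frac{1+u}2,\quad\mu_2=\frac{1-u}2,\quad q_1=\frac{1+f_0}2,\quad q_2=\frac{1-f_0}2,$$
with $\mu_m=1/2$ and $q_m=0$ for $m\ge3$. These functions lie in $\mathcal F$ if $u$ and $f_0$ do. We have $x(r,r^*)=\{1+u(r)f_0(r^*)\}/2$, and $u(R)$ is symmetrically distributed. Hence
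$$\gamma_U=\{1+\delta_0\Delta(\pi)\}/2.\tag{5}$$

An active-arm observation can be generated from a draw $(i,S)$ without knowledge of $\pi$. Draw a fair sign $\sigma$ and a uniform $M$, and set $R=r_{i\sigma}$. Let $2Y-1$ equal $\sigma S$ if $M=1$, $-\sigma S$ if $M=2$, and a fair sign otherwise. Priors that separate $\Delta$ by $t$ therefore separate $\gamma_U$ by $\delta_0t/2$.

**Proof of Theorem 4.** Since $\mathcal F$ contains 1 and a nonconstant function, $D(\delta_0)\ge2$ for some $\delta_0>0$. This supplies $f_0$. It also gives $\epsilon_n\ge(2/n)^{1/2}$ for $n\ge2/\delta_0^2$.

*Lower bound in (b).* Let $\delta=\max\{\epsilon_n/2,(2/n)^{1/2}\}$. As $D$ is nonincreasing, $D(\delta)\ge n\delta^2\ge2$. Put $\ell=\lfloor n\delta^2/2\rfloor$, so that $2\ell\le D(\delta)$, $\ell\le n$ and $n\delta^2\le4\ell$. Choose the $r_{i\pm}$ from a set on which $\mathcal F$ takes every pattern in $[-\delta,\delta]$.

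If $\ell\ge\ell_0$, then Lemma 2(ii), (5) and Lemma 1 give $\rho_n\ge c\delta/\log n$. Otherwise $\delta\le Kn^{-1/2}$. In that case use a single pair of points, with $u_1=0$ or $u_1=\beta n^{-1/2}$. The total variation distance is at most $(e^{\beta^2}-1)^{1/2}/2\le\beta$, so $\rho_n\ge cn^{-1/2}\ge c\delta$.

*Necessity in (a).* Suppose $D(\delta)=\infty$. Take $w_i=1/\ell$, and compare $u_i\equiv0$ with independent random signs $u_i=\pm\delta$. The data distributions agree unless an index is repeated, so their distance is at most $n^2/\ell$. The two values of $\Delta$ are 0 and $\delta$. Taking $\ell$ large gives $\rho_n\ge\beta\delta_0\delta/2$ for every $n$.

*Part (c).* Let $d=k-1\ge5$, and let $f=(f_1,\dots,f_d)$ have a cube in its range. Set $e_m=1/k$ and
$$\mu_m=\frac{1+f_m}2,\quad q_m=\frac{1+f_m}{2d}\quad(m\le d),\qquad\mu_k=\frac12,\quad q_k=1-\sum_{m\le d}q_m,$$
with $Y=0$ in the reference arm. All these functions lie in $\mathcal F$, and
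$$x(r,r^*)=\frac12+\frac1{4d}\Big\{\sum_{m\le d}f_m(r)+f(r)^Tf(r^*)\Big\}.$$

Take $\ell=\lceil n\log n\rceil$. Choose points $r_{i\pm}$ whose images under $f$ are distinct points of a grid of spacing $h\ge c\ell^{-1/d}$, with $f(r_{i+})$ adjacent to $f(r_{i-})$. Give $r_{i\pm}$ mass $\pi_{i\pm}$ in the active arm and $\pi_{i\mp}$ in the reference arm.

Any coupling moves mass at least $\Delta$ a distance at least $h$, and moving mass within pairs attains this. The minimum of $E|f\{R(a)\}-f\{R(a^*)\}|^2$ is therefore $h^2\Delta$. It follows that
$$\gamma_U=\sum_{i,\sigma}g_{i\sigma}\pi_{i\sigma}-h^2\Delta/(8d),$$
with fixed, uniformly bounded coefficients $g_{i\sigma}$.

The data can be generated from $2n$ draws of the sign experiment. Use the priors of Lemma 2(i) with $2n$ in place of $n$, for which $\xi\asymp1$. Under both priors, each $\lambda_{i\pm}/\lambda_0$ has mean $1+v_2/\xi$ and bounded variance. The linear term is therefore a common constant plus $O_P(\ell^{-1/2})$. The priors separate $\Delta$ by a constant, and $h^2\gg\ell^{-1/2}$. Hence they separate $\gamma_U$ by $c\ell^{-2/d}$, and Lemma 1 applies.

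*Upper bounds.* Mendelson and Vershynin (2003, Theorem 1) prove the following. A class bounded by 1 has, in every $L_2$ probability norm and for $0<\delta<1$, a $\delta$-net of log-cardinality at most $K\,\mathrm{vc}(c\delta)\log(2/\delta)$. Here $\mathrm{vc}(t)$ is the largest size of a set on which, for some level function $h$, every prescribed pattern of the inequalities $f\le h$ and $f\ge h+t$ is realized.

For our class, $\mathrm{vc}(t)\le D(t/2)$. Indeed, half the difference of the functions realizing two opposite patterns lies in $\mathcal F$, and has the prescribed signs with magnitude at least $t/2$. The convex hull of these functions contains the cube of half-width $t/2$.

Condition on the values of $R$ in the active arm, and let $\|\cdot\|_n$ be their empirical $L_2$ norm. Let $\mathcal G$ be a $\delta$-net as above. Let $\hat\mu_m$ minimize $\sum_i1(M_i=m)\{Y_i-g(R_i)\}^2$ over $g\in\mathcal G$. The $i$th excess loss of $g$ over $\mu_m$ has mean $e_m(R_i)(g-\mu_m)^2(R_i)$ and magnitude at most $4|g-\mu_m|(R_i)$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ every average excess loss is within
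$$(\eta/2)\|g-\mu_m\|_n^2+K\{\log(2|\mathcal G|)+t\}/n$$
of its mean. Comparing $\hat\mu_m$ with the member of $\mathcal G$ nearest to $\mu_m$ gives
$$E\|\hat\mu_m-\mu_m\|_n^2\le K\{\delta^2+\log(2|\mathcal G|)/n\}.$$
Estimate $q_m$ in the same way from the reference arm. Project $\hat\mu$ onto $[0,1]^k$ and $\hat q$ onto the simplex, which does not increase the Euclidean errors.

Now optimize (2) over couplings of the two empirical distributions of $R$, using $\hat\mu$ and $\hat q$. Replacing these by $\mu$ and $q$ changes either optimum by at most $\sum_m(\|\hat\mu_m-\mu_m\|_n+\|\hat q_m-q_m\|_n)$, where each norm refers to its own arm.

With the true regressions, $x=\mu_k+\sum_{m<k}(\mu_m-\mu_k)q_m$. Apart from sample means of bounded variables, each optimum is then a squared Wasserstein distance between empirical measures on a bounded subset of $\mathbb R^d$, with $d=k-1$. Its mean absolute error is at most $Kn^{-1/2}$ for $d<4$, $Kn^{-1/2}\log n$ for $d=4$, and $Kn^{-2/d}$ for $d>4$ (Chizat et al., 2020, Theorem 2). By (3), for an absolute constant $c_0\le1$ and all $\delta\in(0,1)$,
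$$\rho_n\le K\Big[\delta+\{D(c_0\delta)\log(2/\delta)/n\}^{1/2}+\big(n^{-1/2}+n^{-2/(k-1)}\big)\log n\Big].$$

Letting $n\to\infty$ and then $\delta\to0$ proves sufficiency in (a). For (b), the bound is trivial if $2\epsilon_n\ge c_0$. Otherwise take $\delta=2\epsilon_n/c_0$ and use $D(2\epsilon_n)<4n\epsilon_n^2$. $\square$

**Proof of Theorem 5.** *Lower bound.* For $n\ge p/\log p$, apply Lemma 2(i), (5) and Lemma 1 with $\ell=\lfloor p/2\rfloor$ and $\delta_0=1$. For smaller $n$, use that $\rho_n$ is nonincreasing in $n$.

*Upper bound.* We may assume that $\delta=\{p/(n\log p)\}^{1/2}\le1$.

*Step 1: reduction.* In a given arm, let $w_r=\mathrm{pr}(R=r)$. Let $z_r$ be the law of $(M,Y)$ given $R=r$, a point of the simplex in $\mathbb R^{2k}$. Let $\nu$ put mass $w_r$ at $z_r$. The cost $x$ is a Lipschitz function of the two vectors $z$ on the set where $e_m\ge\eta$. By gluing couplings, $\gamma_L$ and $\gamma_U$ are Lipschitz functions of the two measures $\nu$ in the Wasserstein distance $W_1$. It therefore suffices to estimate each $\nu$ with mean $W_1$ error at most $K\delta$.

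Use only the first $N$ observations, where $N$ is Poisson with mean $n'=n/2$. The event $N>n$ has probability at most $e^{-cn}\le K\delta$ and can be ignored. The cell counts $N_{rj}$ are then independent Poisson variables with means $\lambda_{rj}=n'w_rz_{rj}$.

*Step 2: from Poisson to Gaussian noise.* Let $\varphi$ be 1-Lipschitz on the simplex in the $\ell_1$ norm, with $|\varphi|\le1$. The function $f(\lambda)=|\lambda|_1\varphi(\lambda/|\lambda|_1)$, with $f(0)=0$, is 3-Lipschitz. It satisfies $\sum_rf(\lambda_r)=n'\int\varphi\,d\nu$. For $v\in(\mathbb R^2)^{2k}$, put $F(v)=f(|v_1|^2,\dots,|v_{2k}|^2)$. Then
$$|F(v+u)-F(v)|\le6|v||u|+3|u|^2.\tag{6}$$

Choose $v_r$ with $|v_{rj}|^2=\lambda_{rj}$, so that $|v_r|^2=n'w_r$. Draw $G_{rj}$ from the gamma distribution with shape $N_{rj}+1$ and unit scale. A noncentral chi-squared variable is a Poisson mixture of central ones. Hence $(G_{rj})_j$ has the law of $(|v_{rj}+\zeta_j|^2)_j$, where $\zeta$ is centered normal on $\mathbb R^{4k}$ with covariance one half the identity.

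*Step 3: deconvolution.* Fix a radial Schwartz probability density $\kappa$ on $\mathbb R^{4k}$ whose Fourier transform is supported in the unit ball. A normalized square of the inverse transform of a smooth radial bump will do. Put $L=(\log p)/8$, and define $H$ by
$$\hat H(\omega)=\hat\kappa(\omega/L^{1/2})\,e^{|\omega|^2/4}.$$
Then $H$ is radial and $\int H=1$. Its convolution with the density of $\zeta$ is $\kappa$ rescaled by $L^{-1/2}$.

The function $\hat H$ is supported on $|\omega|\le L^{1/2}$. Its derivatives of any fixed order are bounded by $e^{L/4}$ times a polynomial in $L$. The Cauchy–Schwarz inequality and Plancherel's theorem therefore give
$$\int(1+|u|^2)|H(u)|\,du\le Ke^L.$$

The function $F*H$ depends on $v$ only through $(|v_j|^2)_j$. Let $Z_r$ be its value at $(G_{rj})_j$. The $Z_r$ are independent, and $Z_r$ has the law of $(F*H)(v_r+\zeta)$. By (6),
$$|EZ_r-F(v_r)|\le K\big(|v_r|L^{-1/2}+L^{-1}\big),$$
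$$|(F*H)(v_r+\zeta)-F(v_r)|\le Ke^L(1+|v_r|)(1+|\zeta|^2).$$

Put $S_\varphi=\sum_rZ_r/n'$. Since $\sum_r|v_r|\le(pn')^{1/2}$, its bias for $\int\varphi\,d\nu$ is at most $K(\delta+\delta^2)\le K\delta$. Each $Z_r-EZ_r$ has sub-exponential norm at most $Ke^L(1+|v_r|)$. By Bernstein's inequality, $S_\varphi-ES_\varphi$ has sub-exponential norm at most
$$Ke^L(p+n)^{1/2}/n\le K\delta\,p^{-3/8}\log p.$$

*Step 4: uniformity.* The functions $\varphi$ have a $\delta$-net $\mathcal H$ in the supremum norm with
$$\log|\mathcal H|\le K\delta^{-2k}\le Kp^{1/4}(\log p)^k,$$
where we used $n\le p^{1+1/(4k)}$. Hence
$$E\max_{\varphi\in\mathcal H}\Big|S_\varphi-\int\varphi\,d\nu\Big|\le K\delta\{1+p^{-1/8}(\log p)^{k+1}\}\le K\delta.$$

Let $\hat\nu$ minimize $\max_{\varphi\in\mathcal H}|S_\varphi-\int\varphi\,d\hat\nu|$ over probability measures on the simplex, restricted to $e_m\ge\eta$ in the active arm. By Kantorovich duality,
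$$W_1(\hat\nu,\nu)\le2\delta+2\max_{\varphi\in\mathcal H}\Big|S_\varphi-\int\varphi\,d\nu\Big|.$$
Step 1 and (3) complete the proof. $\square$
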